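# The Two-Way Communication Complexity of Instant-Runoff Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

De Panafieu, Durand and Lang [2026] showed that $n$ voters must send $\Theta(n(\log m)^2)$ bits to determine the Instant-Runoff Voting (IRV) winner among $m$ candidates, when messages from the central authority are free. We determine how far those messages can be shortened. We assume that the authority talks to each voter over a private line, that $m$ is large, and that $n\ge m$.

An average download of $2m$ bits per voter suffices to keep the upload at $O((\log m)^2)$ bits per voter. With a download of $d$ bits, where $(\log m)^2\le d\le cm$ for a small constant $c$, the optimal upload jumps to $\Theta(m\log\log(m/d))$. For $d=O(\log m)$, it is $\Theta(m\log m)$. The lower bounds hold for randomized protocols with any number of rounds.

Counting both directions, the communication complexity of IRV is therefore $\Theta(nm)$. For single-peaked profiles, with a known axis and ties broken along it, we show that it is $\Theta(n(\log m)^2)$.

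## 1 Introduction

An interactive election asks two things of a voter: to read questions and to answer them. The usual measure of the communication complexity of a voting rule counts only the answers. This is harmless when questions are short, but a protocol may obtain short answers precisely by asking long questions.

*Instant-Runoff Voting* (IRV) is a natural test case. The protocol of Conitzer and Sandholm [2005] asks a voter for her favorite remaining candidate whenever her current favorite is eliminated. Voters send $O(n(\log m)^2)$ bits in total. De Panafieu, Durand and Lang [2026] proved this optimal, and proposed implementing the protocol on voting platforms, with voters prompted, for instance, by email. However, a prompted voter must learn which candidates remain, and describing them can take about $m$ bits.

Can the polylogarithmic bound be strengthened to cover the questions too? This is plausible at first sight, since a voter only needs to find one candidate and has no use for most of the list.

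We show that it cannot, and we determine the price of shorter questions. Suppose that the authority has a private line to each of $n\ge m$ voters and sends them $d$ bits each on average. For large $m$ and a small constant $c>0$, the optimal upload is as follows, with or without randomization.

| Download per voter | Optimal upload per voter |
|---|---|
| $d\ge 2m$ | $O((\log m)^2)$ |
| $(\log m)^2\le d\le cm$ | $\Theta(m\log\log(m/d))$ |
| $d=O(\log m)$ | $\Theta(m\log m)$ |

Thus, shortening the questions by a constant factor raises the length of the answers from polylogarithmic to linear in $m$. The total in both directions is $\Theta(nm)$, within a factor $O(\log m)$ of collecting all rankings. To our knowledge, the best previous lower bound on this total was the $\Omega(n(\log m)^2)$ bound on the upload alone.

Section 2 reviews earlier work, and Section 3 sets up the model and tools. Section 4 proves the tradeoff. Section 5 treats single-peaked profiles, and Section 6 discusses the results. The information-theoretic calculations are in the appendix.

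## 2 Background and Related Work

### 2.1 Communication Issues for IRV

Besides their bound for general profiles, de Panafieu, Durand and Lang [2026] show that the upload falls to $\Theta(n\log m)$ on single-peaked profiles. We borrow two ideas from their single-peaked construction: a count that halves the field at each stage, and a parity argument by which one misplaced vote changes the winner. Their fooling sets cannot give our bounds, because they remain valid when downloads are free.

Other work restricts the form of the questions. Ayadi *et al.* [2019] study truncated ballots and improve the practical cost of the interactive protocol. Halpern *et al.* [2024] consider queries about small sets of candidates, and Shah and Yu [2026] consider next-best queries. Chen *et al.* [2026] trade rounds against bits for low-distortion rules, using a blackboard that is free to read. Filtser and Talmon [2018] study communication between a center and several sites for tracking approximate winners.

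### 2.2 Private Lines and Asymmetric Communication

Our model is the *coordinator model* of distributed computing [Braverman *et al.*, 2013]. We reduce it to two parties by isolating a typical participant, following Phillips *et al.* [2012] and Woodruff and Zhang [2013].

Separate budgets for two parties were studied by Miltersen *et al.* [1998]. Our two-party lemmas are variants of known results, and we prove them in the form we need.

- Lemmas 1 and 3 together give a many-valued version of lopsided set disjointness [Pătraşcu, 2011]. They use the method of Bar-Yossef *et al.* [2004] and the embedding of Barak *et al.* [2010].
- Lemma 2 is a variant of the information tradeoffs for the index and augmented index problems [Jain *et al.*, 2009; Chakrabarti and Kondapally, 2011; Jain and Nayak, 2014]. See also Natarajan Ramamoorthy and Rao [2015].

Our contribution consists of the elections that force a constant fraction of the voters to solve many such problems, and the protocol that matches the resulting bounds.

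## 3 Framework

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. Throughout, $m$ is sufficiently large and $n\ge m$. All implicit constants are absolute.

### 3.1 Instant-Runoff Voting

Each of $n$ voters has a strict ranking of the candidates $0,\dots,m-1$. She supports her highest-ranked *active* candidate. IRV starts with all candidates active and repeatedly eliminates one with the fewest supporters, until only the winner is left. Among tied candidates, the largest index is eliminated. Section 4.5 considers other conventions.

### 3.2 Two-Way Protocols

Each voter has a private conversation with the *center*. As usual, the conversation so far, together with any public coins, determines who speaks next on that line and whether the conversation has ended. A voter sees only her ranking, her conversation and her coins (public or private). In particular, she learns nothing from timing. The center sees all conversations, interleaves them freely, and outputs the winner after they have all ended.

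In a *$(d,u)$-protocol*, the center sends at most $nd$ bits in total and the voters send at most $nu$ bits in total, in every execution. Individual voters may exceed these averages. We take $d\ge1$.

Let $U_{\rm det}(d)$ be the least $u$ for which a deterministic $(d,u)$-protocol computes IRV. Define $U_{\rm rand}(d)$ likewise for randomized protocols that err with probability at most $1/3$ on each profile. The *two-way communication complexity* is the least worst-case total number of bits in both directions.

### 3.3 Threshold Problems

In the *threshold problem* with parameters $M,t\ge1$, Alice holds $x=(e,\theta)\in[M]\times\{0,\dots,2^t-1\}$ and Bob holds $y\in\{0,\dots,2^t-1\}^M$. They must accept if and only if $\theta\le y(e)$. A protocol is *correct* if it errs with probability at most $1/20$ on every input.

The transcript $\Pi$ includes the public coins and the verdict. For inputs $(X,Y)$ drawn from a distribution $\mu$, the information revealed by Alice and by Bob is, respectively,
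$$I_A=I(X;\Pi\mid Y),\qquad I_B=I(Y;\Pi\mid X).$$
We use two distributions, both supported on inputs that must be accepted. The three lemmas below are proved in the appendix.

**Lemma 1.** *Let $M=1$, so that both inputs are numbers. Suppose that $\Pr[X=0]\ge1/2$, that every value of $X$ has probability at least $\varepsilon>0$, and that given $X$, the number $Y$ is uniform on $\{X,\dots,2^t-1\}$. Every correct protocol with $I_A\le\varepsilon/(100\cdot2^t)$ has $I_B\ge t/20$.*

In the *truncation distribution*, $Y$, $e\in[M]$ and $j\in[t]$ are independent and uniform. The threshold $\theta$ keeps the $j$ leading bits of $Y(e)$ and has zeros elsewhere. Note that $e$ and $\theta$ are independent, and every value of $X=(e,\theta)$ has positive probability.

**Lemma 2.** *Under the truncation distribution, every correct protocol satisfies*
$$I_B\ge \frac{Mt}{40}\,2^{-8(I_A+1)}-3\log(M2^t).$$

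**Lemma 3.** *Consider a protocol whose input consists of $N$ instances of a threshold problem. Suppose that, whenever one instance is fixed arbitrarily and the others are drawn independently from $\mu$, it answers the fixed instance with error at most $1/20$. Suppose also that Alice and Bob send at most $C_A$ and $C_B$ bits in expectation under $\mu^N$. Then some correct protocol for one instance has $I_A\le C_A/N$ and $I_B\le C_B/N$ under $\mu$.*

### 3.4 Isolating a Team

All our lower bounds start with the same reduction. Take a randomized $(d,u)$-protocol, and lower its error to $1/40$ by a constant number of repetitions. Fix a distribution on profiles and $\Omega(n)$ disjoint *teams* of at most four voters each. By Markov's inequality, some team receives $O(d)$ bits and sends $O(u)$ bits in expectation.

Give the ballots of this team to Bob and all other ballots to Alice. Alice simulates the center and her own voters. She labels each bit sent to the team with its addressee. Bob speaks for each of his voters as soon as it is that voter's turn. Alice ends by announcing a one-bit verdict. In expectation, Alice sends $O(d)$ bits and Bob sends $O(u)$ bits. We call this *isolating* the team.

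## 4 Two-Way Communication Complexity of IRV

Section 4.1 gives the protocols. Sections 4.2 and 4.3 construct profiles in which many voters are transferred many times, and one team going astray changes the winner. Section 4.4 derives the lower bounds.

### 4.1 Protocols

Say that a voter is *queried at size $j$* if her favorite active candidate has to be found when $j\ge2$ candidates are active. There are $n$ queries at size $m$. At size $j<m$ there are at most $n/(j+1)$, because the candidate just eliminated had at most the average score [Conitzer and Sandholm, 2005].

**Long questions.** Every voter first names her favorite. After a query at size $j$, the center's next message to that voter is either a stop bit, or a continue bit followed by $j$ bits showing which of those $j$ candidates are still active. In the second case she names her new favorite. The total download is at most
$$n(m+1)+\sum_{j=2}^{m-1}\frac{n}{j+1}(j+1)\le 2nm,$$
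and the total upload is $O(n(\log m)^2)$.

**Short questions.** We now let the voter describe her ranking coarsely, and let the center choose where to refine it. Append fictitious, never active candidates to each ranking so that its length is a power of two $m'<2m$. A *block of depth $i$* is one of the $2^i$ equal intervals of consecutive positions. Fix a maximal depth $h\le\log m'$.

Each voter has a stack, which initially holds the block of depth 0. The center always knows the set of candidates in each block on the stack.

> **Protocol 1: answering one query.** If the last block listed by the voter contains an active candidate, the center already knows the answer. Otherwise, repeat the following.
>
> 1. Pop the top block. The center sends *open* if it contains an active candidate, and *skip* otherwise.
> 2. If a block of depth less than $h$ is opened, the voter identifies its better half, using one bit per candidate. Both halves are pushed, with the better half on top.
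> 3. If a block of depth $h$ is opened, the voter lists it in order, and the query ends.

Blocks are examined in order of preference, and skipped candidates never become active again. The first active candidate in the last listed block is therefore the right answer.

We use Protocol 1 until $J$ candidates remain, and then skip all blocks still on the stacks. The average number of queries per voter is at most $Q=1+\ln(m/J)\le\log m$. A query opens at most one block of each depth. Hence a voter opens on average at most $\min(2^i,Q)$ blocks of depth $i$.

Take $h=\min(\log m',\lceil\log Q\rceil+r)$ for an integer $r\ge0$. On average, at most $(r+3)Q$ blocks are opened. Every popped block is the initial block or a half of an opened block, so the download per voter is at most
$$1+2(r+3)Q\le(2r+7)\log m. \tag{1}$$
Step 2 costs at most $\sum_i\min(2^i,Q)\,m'/2^i\le m'(\lceil\log Q\rceil+2)$ bits per voter. Step 3 costs nothing if $h=\log m'$, and at most $Q(m'/2^h)\log m'$ otherwise. The upload per voter is thus
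$$O\big(m(1+\log Q)+2^{-r}m\log m\big). \tag{2}$$

**Combining the two.** Let $28\log m\le d\le m/4$, and set
$$r=\Big\lfloor\frac{d}{8\log m}\Big\rfloor,\qquad J=\max\Big(1,\Big\lfloor\frac{d^2}{100m}\Big\rfloor\Big).$$
Then (1) is at most $d/2$. If $J=1$, the winner is known. Otherwise, the center sends everyone the set of $J$ remaining candidates and finishes with long questions. The additional download per voter is at most
$$\Big\lceil\log\binom mJ\Big\rceil+2J\le J\Big(\log\frac mJ+5\Big)\le5\sqrt{Jm}\le \frac d2,$$
and the additional upload is $O((\log m)^2)$.

Since $m/J\le200(m/d)^2$, we have $Q=O(\log(m/d))$. By (2),
$$U_{\rm det}(d)=O\big(m\log\log(m/d)+2^{-d/(8\log m)}\,m\log m\big). \tag{3}$$
For $d<28\log m$, the same bound is achieved by sending full rankings.

### 4.2 Definition of the Hard Profiles

Our test voters will travel along prescribed routes of candidates called *gates*. Between the gates they rank *traps*, which should already be eliminated when the vote passes. A trap that is still active diverts some votes and leaves a gate short. After each stage, a *sentinel* detects such a shortage and causes the intended winner $w$ to lose.

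Fix positive integers $k,K,q$ and a set $E$ of traps such that
$$100\,kK2^q\le m,\qquad |E|\le m/2. \tag{4}$$
Put
$$\ell=4\Big\lfloor\frac{n}{100k2^q}\Big\rfloor,\qquad T_i=2^i\ell,\qquad L_i=T_i+i+3 .$$
Then $\ell\ge4$ and $n/50\le kT_q\le n/25$. Moreover, $L_i\le2T_i-1$ and $L_{i+1}-L_i=T_i+1\ge5$.

**Gates.** A gate $g$ is an element of $[k]\times\{0,1\}^q$. Its *lifetime* $\lambda(g)$ is the position of the first 1 in its word, or $q+1$ if there is none. If $\lambda(g)\le q$, its *parent* $g^+$ is obtained by changing that 1 to 0.

The *route* from a gate $g_0$ is the sequence $g_0,g_1,\dots,g_s$ obtained by taking parents until the word is zero. Its $j$th *move* takes place at stage $i_j=\lambda(g_{j-1})$. For example, the route $101,001,000$ has moves at stages 1 and 3.

**Candidates and settings.** Each gate $g$ has $K$ *copies* $(g,0),\dots,(g,K-1)$, all of which are candidates. The other candidates are the traps, sentinels $z_1,\dots,z_q$, the candidate $w$, a *sink* $b$, and $50k$ *reserves*. By (4), this uses at most $m$ candidates. Any others receive no first-place votes.

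A *setting* consists of two choices:

- one *live* copy $\hat g=(g,\theta(g))$ of each gate;
- a *level* $a(e)\in\{0,\dots,q\}$ for each trap, with at most $k$ levels positive.

**Test voters.** For each gate $g_0$ there are $\ell$ test voters. They are divided into teams of four, and the members of a team have the same ballot. This ballot starts with $\hat g_0$ and satisfies
$$\hat g_0\succ\hat g_1\succ\dots\succ\hat g_s\succ z_q\succ w .$$
Every other candidate ranked above $w$ must be a trap or a non-live copy.

The team is *safe* if, for every $j\ge1$, each trap ranked above $\hat g_j$ has level less than $i_j$. It is *long* if $s\ge q/2$. At least half of the teams are long, so there are at least $n/400$ long teams.

**Auxiliary voters.** The other ballots depend only on the setting. They begin as follows.

| For each | Number of voters | Beginning of ballot |
|---|---|---|
| gate $g$ (*alarm voters*) | 2 if $\lambda(g)=1$, else 3 | $\hat g\succ z_1\succ\dots\succ z_{\lambda(g)-1}\succ b$ |
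| gate $g$ with $\lambda(g)\le q$ and $\lambda(g^+)>\lambda(g)+1$ (*courier*) | 1 | $\hat g\succ\widehat{g^+}\succ b$ |
| gate $g$ without a courier | 1 | $\hat g\succ b$ |
| trap $e$ of level $i\ge1$ | $L_i-3$ | $e\succ b$ |
| sentinel $z_i$ | $T_i+1$ | $z_i\succ w$ |
| sentinel $z_i$ | $i$ | $z_i\succ b$ |
| (once) | $L_1-1$ | $w$ |
| (once) | $L_q$ | $b$ |

The test voters number $kT_q$, the first three rows contribute at most $kT_q$, the traps at most $2kT_q$, and the other rows at most $8T_q$. The total is at most $12kT_q<n/2$.

Each of the remaining $R>n/2\ge2L_q$ voters ranks a reserve first and $w$ second. We give $L_q$ of them to each of $\lfloor R/L_q\rfloor\le50k$ reserves, and split the remainder as evenly as possible between two of these. Every reserve that is used then has between $L_q$ and $L_q+T_q-1$ votes.

Each auxiliary ballot continues with $z_q$ and then $w$, omitting those already listed, and ends in a fixed order.

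### 4.3 Proof of the Detection Property

**Lemma 4.** *However ties are broken, $w$ wins if all teams are safe, and loses if exactly one team is unsafe.*

*Proof.* Candidates with no first-place votes are eliminated first, without transfers. From then on we identify each gate with its live copy.

For $0\le i\le q$, say that the count is in *position $i$* if every team supports the first gate of its route with lifetime greater than $i$, and the active candidates and their scores are as follows.

| Active candidate | Score |
|---|---|
| gate of lifetime $i+1$ | $L_i$ |
| gate of lifetime greater than $i+1$ | $L_i+1$ |
| trap of level $j>i$ | $L_j-3$ |
| sentinel $z_j$ with $j>i$ | $L_j-2$ |
| $w$ | $L_{i+1}-1$ |
| sink | at least $L_q$ |
| used reserve | its initial score |

In position $i$, each active gate holds exactly $T_i$ test votes. After the initial eliminations, the count is in position 0.

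**All teams safe.** Suppose that the count is in position $i-1$, with $1\le i\le q$. The gates of lifetime $i$ have strictly fewer votes than all other candidates. No vote passes from one of them to another, so they are eliminated consecutively.

By safety, their test voters go to their parents. Their own couriers do so too, and all their other votes go to the sink. Each surviving gate is the parent of exactly one gate of lifetime $i$. Its score becomes $L_{i-1}+1+T_{i-1}=L_i$, plus one courier if its lifetime exceeds $i+1$.

The traps of level $i$, with $L_i-3$ votes, are eliminated next, and their votes go to the sink. Then $z_i$, with $L_i-2$ votes, is the unique lowest candidate. Its elimination raises $w$ from $L_i-1$ to $L_{i+1}-1$. The count is now in position $i$.

In position $q$, candidate $w$ has $L_q+T_q$ votes, more than any reserve. No reserve receives a transfer while $w$ is active. Hence $w$ outlasts all reserves, collects their $R>n/2$ votes, and wins.

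**One unsafe team.** Let $j$ be the first index at which its safety condition fails, and put $i=i_j$. The count reaches position $i-1$ and eliminates the gates of lifetime $i$ as before. However, this team goes to an active trap instead of $g_j$. That trap now has at least $L_i+1$ votes, while $g_j$ has at most $L_i-3$.

The only other candidates with at most $L_i-3$ votes are traps of level $i$ that hold no test votes. Eliminating them benefits only the sink. Thus $g_j$ is eliminated while $z_i$ and $w$ are still active. Its lifetime exceeds $i$, so its three alarm voters go to $z_i$.

Now $z_i,\dots,z_q$ and the active reserves all have at least $L_i$ votes, while $w$ has $L_i-1$. Candidate $w$ cannot gain a vote until one of them is eliminated, because every ballot that supports neither $w$ nor one of them ranks $z_q$ above $w$. Therefore $w$ is eliminated before any of them. ∎

### 4.4 Information Needed to Check the Transfers

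We now apply Lemma 4 to two distributions. Fix a randomized $(d,u)$-protocol with $d\le cm$, where $c$ is a sufficiently small constant.

**Many traps, known gates.** In the first distribution, the center must check, for every trap, that the voter reaches it late enough.

Let $q=2^{t+1}$ be the largest power of two not exceeding $\frac12\log(m/d)$. Set
$$K=1,\qquad k=\Big\lfloor\frac{m}{100\cdot2^q}\Big\rfloor,\qquad |E|=N=\lfloor m/2\rfloor,\qquad\varepsilon=\frac{k}{100qm}.$$
Since $2^q\le\sqrt m$, we have $k\ge1$ and $\varepsilon\ge1/(20000\,q2^q)$. Condition (4) holds.

Independently, give each trap each positive level with probability $\varepsilon$, and level 0 otherwise. The expected number of positive levels is at most $k/200$. If there are more than $k$, we say that the setting *overflows*. In that case no election is run and we count its cost as zero.

Teams that are not long rank no trap above $w$. For a long team and a trap $e$, define
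$$X_e=\big|\{j\in[2^t-1]: i_j\le a(e)\}\big|.$$
Draw $Y_e$ uniformly from $\{X_e,\dots,2^t-1\}$, independently over traps and teams. If $Y_e=y<2^t-1$, the team ranks $e$ between $\hat g_y$ and $\hat g_{y+1}$. Otherwise it ranks $e$ below $w$. All remaining choices follow a fixed order.

The ballot depends only on $Y$. For arbitrary values of $Y$, it is safe exactly when $X_e\le Y_e$ for all $e$. The pairs $(X_e,Y_e)$ are independent, and their common distribution $\mu$ satisfies the hypotheses of Lemma 1.

Isolate a long team, and give $X$ to Alice and $Y$ to Bob. Alice privately samples the levels given $X$, and then the other ballots given the levels. She uses one bit to report whether the setting overflows, and rejects if it does. Otherwise they run the election and accept if the reported winner is $w$. Under $\mu^N$ this reproduces our distribution of profiles, so their expected costs are $O(d)$ and $O(u)$.

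Now fix one pair $(X_e,Y_e)$ arbitrarily. An overflow requires at least $k$ positive levels among the other traps, which has probability at most $1/200$. By Lemma 4, the protocol answers the fixed instance with error at most $1/40+1/200<1/20$. Lemma 3 gives a correct protocol with
$$I_A=O(d/m)=O(4^{-q}),\qquad I_B=O(u/m).$$
On the other hand, $\varepsilon/(100\cdot2^t)\ge10^{-6}q^{-2}2^{-q}$. This exceeds $I_A$ once $q$ is larger than some constant, which is ensured by taking $c$ small. Lemma 1 then gives $I_B\ge t/20$. Since $t\ge\log\log(m/d)-3$,
$$u=\Omega\big(m\log\log(m/d)\big). \tag{5}$$

**Few traps, hidden gates.** In the second distribution, the voter does not know which copies she will visit.

Set $q=k=t=\lfloor\frac14\log m\rfloor$, $K=2^t$ and $M=\lfloor m/(2q)\rfloor$. Let $E$ be the union of disjoint sets $E_1,\dots,E_q$, each identified with $[M]$. Condition (4) holds.

For each $i$, a uniformly random trap $e_i\in E_i$ receives level $i$. All other traps receive level 0. Each $\theta(g)$ has the law of the threshold in the truncation distribution $\mu$. All these choices are independent.

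For each team and each of its moves $j\in[s]$, put $X_j=(e_{i_j},\theta(g_j))$. Independently draw $Y_j$ from $\mu$ conditioned on $X_j$. The ballot begins
$$\hat g_0\succ S_1\succ\dots\succ S_s\succ z_q\succ w,$$
where $S_j$ is the segment
$$(g_j,0)\succ Y_j^{-1}(0)\succ(g_j,1)\succ Y_j^{-1}(1)\succ\dots\succ(g_j,K-1)\succ Y_j^{-1}(K-1).$$
Here each set $Y_j^{-1}(y)\subseteq E_{i_j}$ is listed in a fixed order.

Traps in earlier segments have level less than $i_j$. Thus, for arbitrary $Y$, the team is safe exactly when $\theta(g_j)\le Y_j(e_{i_j})$ for every $j$. The gates on a route are distinct, as are the stages of its moves. Hence the pairs $(X_j,Y_j)$ are independent with law $\mu$.

Isolate a long team, and draw $\theta(g_0)$ with public coins. Bob can then form his ballot from $Y$. Alice samples the rest of the setting given $X$ and $\theta(g_0)$, and then the other ballots. They accept if the reported winner is $w$. Lemmas 4 and 3 give a correct protocol with $I_A=O(d/s)$ and $I_B=O(u/s)$, where $q/2\le s\le q$. Since $sMt=\Omega(m\log m)$, Lemma 2 yields
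$$u\ge 2^{-O(1+d/\log m)}\,m\log m-O((\log m)^2). \tag{6}$$

By (5), the last term of (6) is $O(u)$ and can be absorbed. Together with Section 4.1, this proves our main result.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for protocols on private lines, for all sufficiently large $m$ and all $n\ge m$. If $1\le d\le cm$, then*
$$cm\Big(\log\log\frac md+\frac{\log m}{2^{Cd/\log m}}\Big)\le U_{\rm rand}(d)\le U_{\rm det}(d)\le Cm\Big(\log\log\frac md+\frac{\log m}{2^{cd/\log m}}\Big).$$
*If $d\ge2m$, then $U_{\rm det}(d)\le C(\log m)^2$. In particular, the deterministic and randomized two-way communication complexities of IRV are both $\Theta(nm)$.*

### 4.5 Discussion of the Tie-Breaking Rule

Lemma 4 holds for every resolution of ties, so the lower bounds of Theorem 1 hold for every tie-breaking rule. Our protocols compute the scores in every round of the count. The upper bounds therefore hold whenever ties are resolved from candidate names and from current or earlier scores.

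## 5 IRV in Single-Peaked Profiles

We now assume that every prefix of every ranking is an interval of the known axis $(0,\dots,m-1)$. Ties are broken as in Section 3.1. A transferred vote then always goes to one of the two nearest active candidates on the axis, one on each side.

**Upper bound.** In the protocol of de Panafieu, Durand and Lang [2026], each voter names her favorite and then answers each further query with one bit. The center can pose such a query by naming the two neighbors. This gives $u=O(\log m)$ and $d=O((\log m)^2)$. We show that this download cannot be reduced by more than a constant factor without a polynomial upload.

**Definition of the profiles.** Let $q=\lfloor\frac14\log m\rfloor$, $M=2^q$ and $K=M^2$. Divide the first $MK$ candidates into consecutive intervals of length $K$, called gates $0,\dots,M-1$. One candidate in each gate is *live*.

Choose an integer $\ell$ with $n/2<\ell M<2n/3$. Each live candidate is the peak of $\ell$ test voters. The remaining $R$ voters have peak $m-1$, and $\ell M/2<R<\ell M$.

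For a test voter with peak in gate $g$, put
$$l_i=2^i\lfloor g/2^i\rfloor,\qquad r_i=l_i+2^i\qquad(0\le i\le q).$$
She *moves* at stage $i$ if $l_i<l_{i-1}$, or equivalently if $r_i=r_{i-1}$. A stage $i\in[q-1]$ is *critical* for her if she moves at stage $i$ but not at stage $i+1$. Over her critical stages, the numbers $l_i$ are smaller than $g$ and strictly decrease. The numbers $r_i$ lie strictly between $g$ and $M$ and strictly increase.

Her ballot starts at her peak and first covers gate $g$. Then, for each critical stage $i$ in increasing order, she does the following.

1. She extends the listed interval to the left until it is adjacent to gate $l_i$.
2. She extends it to the right until it is adjacent to gate $r_i$.
3. She interleaves these two gates, listing each in outward order.

Finally, she lists everything remaining on the left, and then everything remaining on the right. She is *safe at $i$* if she prefers the live candidate of $l_i$ to that of $r_i$.

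**The count when all voters are safe.** Candidates without votes are eliminated first, and we then identify gates with their live candidates. We claim that after stage $i$ the active gates are the multiples of $2^i$, each has $2^i\ell$ votes, and each test voter supports her gate $l_i$.

Given this state after stage $i-1$, the tie-breaking rule eliminates the odd multiples of $2^{i-1}$ from right to left, provided that their votes go left. Consider a voter who moves at stage $i$. If $r_i=M$, she goes left because she ranks candidate $m-1$ last. Otherwise, her current run of consecutive moves ends at a critical stage $i'\ge i$ with $r_{i'}=r_i$. If $i'>i$, she lists all of gate $l_i$ before reaching gate $r_i$. If $i'=i$, she goes left by safety.

This proves the claim. Gate 0 ends with $\ell M>R$ votes and wins.

**The count when one comparison is unsafe.** Suppose that exactly one voter is unsafe, at a single critical stage $i$. We adapt the parity argument of de Panafieu, Durand and Lang.

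The eliminations are unchanged up to the end of stage $i$. Renumber the active gates $0,1,2,\dots$ at that point, and put $T=2^i\ell$. Some even gate $p$ has $T-1$ votes, gate $p+1$ has $T+1$, and the other gates have $T$. Candidate $m-1$ has more than $T$. Gate $p$ is eliminated next, and if $p=0$ then gate 0 has lost. Assume that $p>0$.

A voter whose peak lies in an even active gate makes no move up to stage $i+1$. By the construction of her ballot, if that gate is not gate 0, she prefers the preceding active gate to every gate on her right. So, in the new numbering, eliminating an even gate $p'>0$ gives votes to gate $p'-1$ if the latter is active.

After the elimination of $p$, the following invariant therefore holds with $j=p-1$:

> The number $j$ is odd, and gates $0,\dots,j$ are active. Gates $0,\dots,j-1$ have exactly $T$ votes, gate $j$ has more, and every other active candidate has at least $T$.

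The next candidate eliminated either lies to the right of $j$ or is gate $j-1$. In the first case, no vote passes to the left of $j$, and the invariant persists. In the second case, either gate 0 has been eliminated or the invariant holds with $j-2$. Hence gate 0 loses.

**Embedding the threshold problem.** Choose the live candidates uniformly and independently. At a critical stage of a given voter, let $(\xi,\xi')\in\{0,\dots,K-1\}^2$ be the outward positions of the live candidates of $l_i$ and $r_i$. These points are uniform and independent over her critical stages, and independent of her peak.

An interleaving is specified by a nondecreasing function $F$, where $F(\xi)$ counts the right candidates ranked above the left candidate in position $\xi$. The voter is safe exactly when $\xi'\ge F(\xi)$.

Tile $\mathbb Z^2$ with the translates of
$$D=\{(e,\ e+1-\theta): e\in[M],\ \theta\in\{0,1\}\}$$
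by the lattice generated by $(M,M)$ and $(0,2)$. The tile containing $(\xi,\xi')$ leaves the square with probability at most $4M/K=4/M$. In that case, take $F=0$.

Otherwise, let the tile be $D+(\alpha,\alpha')$, and let $X=(e,\theta)$ describe the position of $(\xi,\xi')$ in it. Draw $Y\in\{0,1\}^M$ from the truncation distribution with $t=1$, conditioned on $X$, independently for each voter and stage. Set
$$F(\alpha+e')=\alpha'+e'+1-Y(e')\qquad(e'\in[M]),$$
and extend $F$ by constants on both sides. This function is nondecreasing for every $Y$, and the voter is safe exactly when $\theta\le Y(e)$.

**Lower bound.** A test voter has at most $q/2$ critical stages, and the average number is $(q-1)/4$. So at least a fifth of the test voters have $s\ge q/8$ critical stages. Isolate one of them.

Condition on all her tiles lying in the square. This event has probability at least $1/2$, so the expected costs at most double. Draw her peak and her tiles with public coins. Given these, her $s$ pairs $(X,Y)$ are independent and have the truncation distribution.

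Bob forms the ballot from the vectors $Y$. Alice, who holds the positions $X$, samples the remaining live candidates and the other ballots. They accept if the reported winner is the live candidate of gate 0. By the two analyses of the count, Lemma 3 applies, and gives $I_A=O(d/\log m)$ and $I_B=O(u/\log m)$.

If $d\le c(\log m)^2$ with $c$ small enough, then $I_A\le q/32$. Lemma 2 gives $I_B=\Omega(M^{3/4})=\Omega(m^{3/16})$. We obtain the following theorem.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for protocols on private lines, for all sufficiently large $m$ and all $n\ge m$. On single-peaked profiles with a known axis and ties broken along it, every randomized $(d,u)$-protocol for IRV with $d\le c(\log m)^2$ has $u\ge m^{1/8}$. The deterministic and randomized two-way communication complexities in this setting are both $\Theta(n(\log m)^2)$.*

## 6 Discussion

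On private lines, the short answers of interactive IRV require long questions. When both directions are counted, the known bounds $\Theta(n(\log m)^2)$ and $\Theta(n\log m)$ become $\Theta(nm)$ and $\Theta(n(\log m)^2)$. Single-peakedness therefore matters much more under this measure: it saves a factor $m/(\log m)^2$, compared with $\log m$ for the upload alone.

Publishing the active set saves the center from repeating itself, but voters must still read what is published. Suppose that, on her turn, a voter may inspect bits of a public page of size $m^{O(1)}$ maintained by the center. Each inspection can be simulated with $O(\log m)$ bits on her private line. By Theorem 1, the number of bits sent, received or inspected is then still $\Omega(nm/\log m)$ in the worst case.

Theorem 1 places the jump in the upload between $d=cm$ and $d=2m$, and we do not know whether it occurs at a single constant multiple of $m$. The constants in the two exponents also differ, which leaves a gap when $d$ is between the orders $\log m$ and $\log m\log\log m$. Finally, we have not treated electorates much smaller than the candidate set, where the first choices already reduce the field to at most $n$ candidates.

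## Appendix A: Proofs of the Two-Party Lemmas

Let $P_{xy}$ be the law of the transcript on input $(x,y)$. As for any two-party protocol, it factors as $P_{xy}(\tau)=\varphi_x(\tau)\psi_y(\tau)$ with nonnegative factors. Put
$$\bar\varphi_y=\sum_x\mu(x\mid y)\,\varphi_x,\qquad \bar P_y=\bar\varphi_y\,\psi_y .$$
Then $\bar P_y$ is the law of $\Pi$ given $Y=y$, and
$$I_A=\sum_{x,y}\mu(x,y)\,\mathrm{KL}(P_{xy}\,\|\,\bar P_y). \tag{7}$$

### A.1 Threshold Tests Reveal Bits

Let $Y$ be uniform on $\{0,\dots,2^t-1\}^M$, and let $Z$ be jointly distributed with $Y$. Independently of both, draw $(e,j)$ uniformly from $[M]\times[t]$. Let $B$ be the $j$th most significant bit of $Y(e)$. Let $\theta^*$ consist of the $j-1$ leading bits of $Y(e)$, then a 1, then zeros. Thus $B=1$ exactly when $\theta^*\le Y(e)$.

**Lemma 5.** *Suppose that a randomized test, which sees only $(e,\theta^*)$ and $Z$, passes with probability at least $4p$ given $B=1$, and at most $p$ given $B=0$. Then $I(Y;Z)\ge pMt/2$.*

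*Proof.* The entries of $Y$ are independent, so the chain rule gives
$$I(Y;Z)\ge\sum_{e'\in[M]}I(Y(e');Z)=Mt\cdot I(B;Z\mid e,j,\theta^*).$$
The bit $B$ is uniform and independent of $(e,j,\theta^*)$. By data processing, the last mutual information is at least $I(B;V)$, where $V$ is the outcome of the test.

For a uniform bit $B$ and any discrete $V$, one has [Bar-Yossef *et al.*, 2004]
$$I(B;V)\ge\tfrac12\sum_v\Big(\sqrt{\Pr[V=v\mid B=1]}-\sqrt{\Pr[V=v\mid B=0]}\Big)^2.$$
The outcome "pass" contributes at least $\frac12(\sqrt{4p}-\sqrt p)^2=p/2$. ∎

### A.2 Proof of Lemma 1

Every pair $x\le y$ has probability at least $\varepsilon/2^t$. By (7), $\mathrm{KL}(P_{xy}\|\bar P_y)\le1/100$ for every such pair. Pinsker's inequality puts $P_{xy}$ within total variation distance $0.06$ of $\bar P_y$, and hence within $0.12$ of $P_{0y}$.

Take $Y$ uniform and $Z\sim P_{0Y}$. Given a threshold $x$, the test fails if $Z$ is a rejecting transcript. Otherwise it passes with probability $\min(1,\varphi_x(Z)/\varphi_0(Z))$. For fixed $(x,y)$, its passing probability is
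$$\sum_{\tau\text{ accepting}}\min\big(P_{0y}(\tau),P_{xy}(\tau)\big).$$
This is at least $0.95-0.12>4/5$ if $x\le y$, and at most $1/20$ otherwise. Lemma 5 with $p=1/5$ gives $I(Y;\Pi\mid X=0)\ge t/10$. Since $\Pr[X=0]\ge1/2$, we get $I_B\ge t/20$. ∎

### A.3 Proof of Lemma 2

**A summary of Bob's input.** Draw $(X,Y)\sim\mu$ and a transcript $\Pi$. Let $x^\circ$ maximize $\varphi_x(\Pi)$ over the support of $\mu(\cdot\mid Y)$. Each point of this support has conditional probability at least $1/(Mt)$, so
$$\frac{\varphi_{x^\circ}(\Pi)}{Mt}\le\bar\varphi_Y(\Pi)\le\varphi_{x^\circ}(\Pi).$$
There is therefore an integer $\rho\in[0,\log(Mt)]$ for which $\gamma=2^{-\rho}\varphi_{x^\circ}(\Pi)$ satisfies
$$\bar\varphi_Y(\Pi)\le\gamma<2\bar\varphi_Y(\Pi). \tag{8}$$
Put $Z=(\Pi,x^\circ,\rho)$, which determines $\gamma$. Each of $X$, $x^\circ$ and $\rho$ takes at most $M2^t$ values. Hence
$$I(Y;Z)\le H(X)+I(Y;\Pi\mid X)+H(x^\circ,\rho)\le I_B+3\log(M2^t). \tag{9}$$

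**The test.** Let $\Lambda=2^{8(I_A+1)}$. Given $x$ and $Z$, the test fails if $\Pi$ rejects. Otherwise it passes with probability $\min(1,\varphi_x(\Pi)/(\Lambda\gamma))$.

Fix $x$ and condition on $Y=y$. By (8), the passing probability is at most $P_{xy}(\text{accept})/\Lambda$, and at least
$$\frac1{2\Lambda}\,P_{xy}\big\{\tau:\ \tau\text{ accepts and }P_{xy}(\tau)\le\Lambda\bar P_y(\tau)\big\}. \tag{10}$$
Apply the test to $x=(e,\theta^*)$, with fresh $e$ and $j$ as in Section A.1. Given $B=0$, it passes with probability at most $p=1/(20\Lambda)$.

For the case $B=1$, consider $W=\log\big(P_{XY}(\Pi)/\bar P_Y(\Pi)\big)$ under $\mu$. We have $\mathbb EW=I_A$ and $\mathbb E\,2^{-W}\le1$. Since $\max(W,0)\le W+2^{-W}$, it follows that $\mathbb E\max(W,0)\le I_A+1$. By Markov's inequality, $\Pr[W>\log\Lambda]\le1/8$.

Given $B=1$, the pair $((e,\theta^*),Y)$ has the law of $(X,Y)$ conditioned on the last retained bit being 1. That event has probability $1/2$. So the likelihood-ratio condition in (10) fails with average probability at most $1/4$, and the test passes with probability at least
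$$\frac1{2\Lambda}\Big(1-\frac1{20}-\frac14\Big)=7p.$$
Lemma 5 gives $I(Y;Z)\ge Mt/(40\Lambda)$, and (9) completes the proof. ∎

### A.4 Proof of Lemma 3

Write $\mathbf X,\mathbf Y$ for the inputs to the given protocol under $\mu^N$. Apply the chain rule to the bits of its transcript. Given $\mathbf Y$ and the past, a bit sent by Bob carries no information about $\mathbf X$, and a bit sent by Alice carries at most one bit. Thus $I(\mathbf X;\Pi\mid\mathbf Y)\le C_A$, and symmetrically $I(\mathbf Y;\Pi\mid\mathbf X)\le C_B$.

To solve one instance, the players place it at a public uniform index $i\in[N]$. They sample $\mathbf X_{<i}$ and $\mathbf Y_{>i}$ publicly. Alice privately samples $\mathbf X_{>i}$ given $\mathbf Y_{>i}$, and Bob privately samples $\mathbf Y_{<i}$ given $\mathbf X_{<i}$. They then run the given protocol. By hypothesis, the resulting protocol is correct.

Since $\mathbf X_i$ is independent of $\mathbf Y_{<i}$ given $(\mathbf X_{<i},\mathbf Y_{\ge i})$,
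$$I_A=\frac1N\sum_iI(\mathbf X_i;\Pi\mid\mathbf X_{<i},\mathbf Y_{\ge i})\le\frac1N\sum_iI(\mathbf X_i;\Pi\mid\mathbf X_{<i},\mathbf Y)=\frac{I(\mathbf X;\Pi\mid\mathbf Y)}N\le\frac{C_A}N .$$
Exchanging the players and reversing the order of the indices gives $I_B\le C_B/N$. ∎
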